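# Guaranteeing the Price Impact of Insurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer whose coverage raises the price of services also raises the value of being insured, so his customers face a coordination problem. This paper asks how much profit the insurer of Di Giovan Paolo and Higueras (2025) can guarantee across equilibria, when uninsured agents pay the market price. With a single known risk type, the cost of guaranteeing any feasible price is an explicit integral. The insurer approaches this cost by adding to his usual contract a ladder of limited-coverage plans that nobody buys. Under strict but mild risk aversion he earns a positive profit in this way, whereas menus of deductibles guarantee nothing. With private risk types and a monotonicity condition, every menu can be replaced by a ladder that generates weakly more demand and concedes weakly less surplus at every price. This bounds the guarantee through a linear program in one monotone function. The bound is exact when the best-case contracts are sufficiently generous deductibles, ordered by risk.

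## 1 Introduction

Insurance raises the demand for the services it covers, and therefore their price. Di Giovan Paolo and Higueras (2025), henceforth DH, study a monopolistic insurer who exploits this effect. He selects a service price and then finds the most profitable menu that sustains it. A high price attracts him because it makes going uninsured more painful.

The high price, however, arises only if agents buy insurance, and the premiums may be worth paying only if the high price arises. Agents who expect a low price may decline coverage, which confirms their expectation. DH select the equilibrium that the insurer prefers. How much can he earn without that privilege, and which contracts does he then need?

We keep their model, in the case where uninsured agents pay the market price, and evaluate each menu at its worst equilibrium. In the first stage we compute the cost of guaranteeing a given price. In the second stage we optimize over that price.

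Our first main result, Theorem 1, solves the first stage when there is a single known risk type. Guaranteeing the price $p$ reduces profit by exactly
$$\int_{p^N}^{p}\alpha(r)\,[1-g(H(r))]\,dr .$$
Here $p^N$ is the price without insurance, $H$ is the distribution of valuations, and $g$ is the agents' probability distortion. The number $\alpha(r)$ is the fraction of the service that must be provided free of charge for the market to clear at $r$.

The insurer sells the same contract as before, at a discount. Alongside it he lists *quota plans*, each of which covers a fixed fraction of the service and nothing more. Nobody buys these plans in equilibrium. At any lower price, however, agents would choose an option that pushes demand above supply.

This gives limited coverage a role that it does not have in DH. Under strict but mild risk aversion, menus of deductibles cannot guarantee any profit, while menus with quota plans can. The unsold plans also matter for consumers. In the lowest-price equilibrium of a deductible menu, agents are at least as well off as without an insurance market. With the ladder they are strictly worse off.

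Our second main result, Theorem 2, allows for adverse selection. The insurer must then screen agents at every price they might expect, with contracts drawn from an infinite-dimensional space. Under a monotonicity condition, we show that quota plans dominate all other menus as a means of sustaining demand. The cost of a guarantee is therefore at least the value of a linear program in one monotone function. It equals that value when the best-case contracts are deductibles that are ordered by risk and generous enough. In that case the guarantee requires a uniform premium discount and no further distortion of coverage. Outside these conditions we do not have a general formula.

In the second stage, with known risk, the insurer chooses a weakly lower price than in DH. The difference can reverse the comparison with their price-taking benchmark. An extension shows that fixed reimbursements, which their contract space excludes, remove the coordination problem for deductible schedules.

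**Related literature.** The two-way feedback between coverage and medical prices goes back to Feldstein (1973). Chiu (1997) and Mirza and Stephens (2025) study the welfare cost of the price externality. DH bring this externality into the dual-utility screening model of Gershkov et al. (2023).

The closest work on method is Segal (2003), who studies unique implementation in contracting with externalities. The idea of leading agents step by step through options that go unchosen in equilibrium is his. His trades are scalars and information is complete. Here the path must be chosen within a space of coverage schedules, and agents may have private information. The cheapest path in general does not consist of scaled-down versions of the contract sold, nor does it end at that contract.

Discrimination among agents is central in Segal (2003), Winter (2004) and Bernstein and Winter (2012). It also features in Halac, Lipnowski and Rappoport (2024), who sell a network good to privately informed buyers. In our known-risk problem it has no value. Our extension is in the spirit of the insulating schemes of Dybvig and Spatt (1983) and Weyl (2010).

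Section 2 sets up the model. Sections 3 and 4 treat the two stages. Section 5 contains the extension, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

**Agents and Services.** There is a unit mass of agents. An agent learns her risk type $\theta$ and later draws a valuation $b\in[0,\bar b)$ from $H_\theta$, which may have an atom at zero. We consider two cases.

- Under *known risk* there is one type, and we drop the subscript.
- Under *private risk*, $\theta$ has distribution $F$ with a continuous positive density $f$ on $\Theta=[\underline\theta,\bar\theta]$.

The function $H_\theta(b)$ is continuously differentiable in $(\theta,b)$, with density $h_\theta>0$ and $\partial_\theta H_\theta(b)<0$ for $b>0$.

Agents have Yaari (1987) preferences. The distortion $g$ is continuously differentiable, with $g(0)=0$, $g(1)=1$, $g(v)\le v$, and $g'>0$ on $(0,1]$. Define
$$w_\theta(b)=1-g(H_\theta(b)),\qquad W_\theta(r)=\int_0^r w_\theta(b)\,db .$$
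At the service price $r$, an uninsured agent loses $\min\{b,r\}$ and has certainty equivalent $-W_\theta(r)$. We call $W_\theta(r)$ her *exposure*. It is strictly increasing in $r$ and, for $r>0$, in $\theta$.

Supply $S$ is continuously differentiable and unbounded, with $S(0)=0$ and $S'>0$. Let
$$m_\theta(r)=H_\theta(r)-H_\theta(0),\qquad m(r)=\int m_\theta(r)\,dF,\qquad RS(r)=S(r)-\int[1-H_\theta(r)]\,dF .$$
The no-insurance price $p^N$ solves $RS=0$, and the full-insurance price $p^F$ solves $RS=m$. We assume $p^F<\bar b$. On $[p^N,p^F]$, set
$$\alpha(r)=\frac{RS(r)}{m(r)}=1-\frac{S(p^F)-S(r)}{m(r)} . \tag{1}$$
This function increases strictly from $0$ to $1$.

**Contracts.** A contract is a set of items. The item $(y,D)$ allows the agent to buy $y\in[0,1]$ units at the unit price $D\ge0$, and saves her $y(\min\{b,r\}-D)$. She uses her best item or none. Her saving is thus convex in $\min\{b,r\}$, and equals $\int_0^{\min\{b,r\}}x$ for a nondecreasing $x:[0,\infty)\to[0,1]$. Every such $x$ arises, and we identify the contract with $x$.

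As in DH, she consumes nothing if $b=0$, the quantity $x(b)$ if $0<b<r$, and one unit if $b>r$. The value of the contract and the demand that it *induces*, beyond that of an uninsured agent, are
$$V_\theta(x,r)=\int_0^r x\,w_\theta\,db,\qquad q_\theta(x,r)=\int_0^r x\,h_\theta\,db .$$
Her total expected demand is
$$1-H_\theta(0)-\int_0^r(1-x)\,h_\theta\,db . \tag{2}$$

A *deductible* is the contract $x=\mathbf 1_{[b>D]}$. A *quota plan* is a constant contract $x\equiv y$, given by the single item $(y,0)$. Its value is $yW_\theta(r)$.

**Menus and Equilibrium.** A menu is a set of options $(x,t)$, where $t$ is the premium. It contains the outside option $(0,0)$ and is compact in $L^1[0,p^F]\times\mathbb R$. The surplus of type $\theta$ over being uninsured is
$$u(\theta,r)=\max_{(x,t)}\ \{V_\theta(x,r)-t\}.$$

An *equilibrium* is a price $r$ and a possibly random assignment of best options to agents, such that aggregate induced demand equals $RS(r)$. Every equilibrium price lies in $[p^N,p^F]$. Uniqueness always means uniqueness up to null sets of agents.

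**The Insurer's Objective.** Let $\Pi(p)$ be the supremum of profit over all menus and all their equilibria with price $p$. This is the *best-case* profit that DH study.

The *guarantee* of a menu is the infimum of its profit over its equilibria. Let $G(p)$ be the supremum of the guarantee over menus whose lowest equilibrium price is $p$. The insurer's value is $G^*=\sup_pG(p)$.

We use two facts from DH (Lemmas 4 and 7). First, profit in an equilibrium with price $p$ is
$$\int\!\!\int_0^p x_\theta\,J(\theta,b)\,h_\theta\,db\,dF-u(\underline\theta,p),\qquad J=b-p+\frac{H_\theta-g(H_\theta)-\frac{1-F}{f}\,\partial_\theta w_\theta}{h_\theta}, \tag{3}$$
where $x_\theta$ is the average contract of type $\theta$. Under known risk the term in $\partial_\theta w_\theta$ is absent.

Second, call a continuous nonincreasing $D:\Theta\to[0,p]$ a *deductible schedule at $p$* if $\int[1-H_\theta(D(\theta))]\,dF=S(p)$. Such a schedule is incentive compatible at $p$ under the *standard premiums*
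$$t^0(\theta)=\int_{D(\theta)}^p w_\theta\,db-U^0(\theta),\qquad U^0(\theta)=\int_{\underline\theta}^{\theta}\!\int_{D(s)}^p\partial_sw_s\,db\,ds .$$

### 2.1 Discussion of the Model

The contracts are exactly those of DH. In particular, premiums and out-of-pocket prices are fixed sums of money and are not indexed to the service price. We set their surcharge for uninsured agents to zero, as they do when comparing the optimal price with the price-taking benchmark.

We allow menus to contain options that no type chooses. Such options are irrelevant in the best case, but they determine which other equilibria exist.

## 3 First Stage: The Cost of Guaranteeing a Price

A *ladder* is a nondecreasing function $a:[0,\infty)\to[0,1]$. Write $\Psi_a(z)=\int_0^za$. Suppose each quota $y\le\sup a$ is offered at the premium $\sup_{z\ge0}\{yz-\Psi_a(z)\}$. An agent with exposure $z$ then finds the quota $a(z)$ optimal and obtains the surplus $\Psi_a(z)$. Induced demand is
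$$X_a(r)=\int a(W_\theta(r))\,m_\theta(r)\,dF .$$

The *coordination cost* of the price $p$ is
$$C(p)=\min_{a}\ \Psi_a(W_{\underline\theta}(p))\quad\text{s.t.}\quad X_a(r)\ge RS(r)\ \text{ for all } r\in[p^N,p]. \tag{LP}$$
The minimum exists by Helly's selection theorem. Under known risk the constraint reads $a(W(r))\ge\alpha(r)$, so (LP) has an explicit value.

**Theorem 1.** *Suppose risk is known. For every $p\in[p^N,p^F]$,*
$$G(p)=\Pi(p)-C(p),\qquad C(p)=\int_{p^N}^p\alpha(r)\,w(r)\,dr .$$
*This value is approached by menus with a unique equilibrium. Each consists of a best-case contract, which everyone buys, and finitely many quota plans, which nobody buys.*

For private risk, define
$$I_\theta(r)=\partial_\theta W_\theta(r),\qquad \kappa(\theta,r)=\frac{f(\theta)\,m_\theta(r)}{I_\theta(r)} .$$
The function $\kappa$ measures the demand that a quota plan induces per unit of marginal information rent. We use the following condition.

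**(R)** On $\Theta\times(0,p^F]$, $\kappa$ is nondecreasing in $\theta$ and strictly decreasing in $r$.

Condition (R) holds in the family $H_\theta=1-\theta+\theta Q$ used in DH's examples if $g$ is strictly convex, $Q$ has a nonincreasing hazard rate, and $\theta f(\theta)$ is nondecreasing. In that case $\partial_\theta w_\theta/h_\theta=g'(H_\theta)(1-Q)/(\theta Q')$ is strictly increasing in $b$, and $I_\theta$ is decreasing in $\theta$.

Given a deductible schedule $D$ at $p$, the quota that generates the same marginal information rent as $D(\theta)$ is
$$a^D(\theta)=1-\frac{I_\theta(D(\theta))}{I_\theta(p)} .$$

**Theorem 2.** *Suppose risk is private and (R) holds.*

1. *For every $p\in[p^N,p^F]$, $G(p)\le\Pi(p)-C(p)$.*
2. *Let $p\in(p^N,p^F)$, and let $D$ be a deductible schedule at $p$ with values in $(0,p^N]$. Suppose that $a^D$ is nondecreasing, and that some solution $a$ of (LP) satisfies $a(W_\theta(p))<a^D(\theta)$ for all $\theta$. Then, for every $\delta>C(p)$ close enough to $C(p)$, some menu has a unique equilibrium, in which the price is $p$ and type $\theta$ buys $D(\theta)$ at the premium $t^0(\theta)-\delta$. If $D$ attains $\Pi(p)$, then $G(p)=\Pi(p)-C(p)$.*

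The argument has three steps.

**Step 1: The lowest equilibrium.** Below its lowest equilibrium price, a menu must create excess demand.

**Step 2: Known risk.** Excess demand at a price bounds from below the rate at which surplus grows with the price. Quota plans attain this bound.

**Step 3: Private risk.** Any menu can be flattened into a ladder. The cheapest ladder can then be joined to the contracts that the insurer wants to sell.

### 3.1 The Lowest Equilibrium

**Lemma 1.** *Every menu has a lowest equilibrium price $p$. At each $r<p$, every assignment of best options induces demand strictly above $RS(r)$. Profit in any equilibrium with price $p$ is at most $\Pi(p)-u(\underline\theta,p)$.*

The next lemma compares agents who have the same exposure but face different prices.

**Lemma 2.** *For every menu, $u(\theta,r)=\psi_\theta(W_\theta(r))$, where $\psi_\theta$ is nonnegative and convex, with slopes in $[0,1]$. If $\theta<\theta'$, then $\psi_\theta\ge\psi_{\theta'}$ on their common domain.*

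A safe type facing a high price owes more of her exposure to large losses, and every contract covers large losses at least as well as small ones. Hence any option that tempts the riskiest type at a low price leaves a rent to the safest type at a sufficiently high price. This observation shows when equilibrium selection matters.

**Proposition 1.**

1. *Suppose a menu satisfies $u(\underline\theta,p)=0$, as a best-case optimal menu at $p$ does. If $W_{\underline\theta}(p)\ge W_{\bar\theta}(p^N)$, the menu has an equilibrium at $p^N$ in which nobody buys insurance.*
2. *Suppose risk is private, and $S'>\mu$ on $[p^N,p^F]$, where $\mu=\sup_{\theta,\,0<b\le p^F}f(\theta)h_\theta(b)/\partial_\theta w_\theta(b)$. Then any deductible schedule at $p$, sold at standard premiums, has $p$ as its only equilibrium price.*

The best-case price is thus safe when supply is responsive relative to the concentration of risk types. It is fragile when the price increase outweighs the differences between types. Under known risk, part 1 applies at every feasible price.

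### 3.2 Known Risk

Suppose an agent chooses the contract $x$ at the price $r$. A small price increase raises her surplus at a rate of at least $x(r)w(r)$, while her contract induces demand of at most $x(r)m(r)$. Excess demand therefore requires $x(r)\ge\alpha(r)$. Integrating over $r$ gives $C(p)$.

Quota plans are the contracts for which the demand bound is tight. They stimulate the most demand for a given degree of protection against price increases. Deductibles lie at the other extreme, since they protect the agent fully.

**Proposition 2.** *Suppose risk is known, and let $p\in(p^N,p^F]$.*

1. *If a menu of deductibles has lowest equilibrium price $p$, then $u(p)\ge\int_{p^N}^pw$.*
2. *If a menu has $n$ options besides the outside option and lowest equilibrium price $p$, then*
$$u(p)\ge C(p)+\frac{\underline s\,w(p)\,(p-p^N)^2}{2n\,m(p)},\qquad \underline s=\min_{[p^N,p^F]}S' .$$
*The menus of Theorem 1 attain an excess cost of order $1/n$.*
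3. *Dividing the population into finitely many groups that face different menus does not raise $G(p)$.*

Part 1 says that an insurer confined to deductibles must compensate agents for the entire price increase. With the ladder he compensates them only in part. In the limit, each agent is worse off than without an insurance market by $\int_{p^N}^p(1-\alpha)w$.

### 3.3 Private Risk

With several types, options interfere with one another. A plan designed for one type at one price may attract other types at other prices and reduce their demand. Under (R), no menu manages this interference better than a ladder.

**Lemma 3 (Flattening).** *Suppose (R) holds. For every menu there is a ladder $a$ such that, at every $r\in(0,p^F]$:*

1. *$\Psi_a(W_\theta(r))\le u(\theta,r)$ for all $\theta$;*
2. *$X_a(r)$ is at least the demand induced by any assignment of best options from the menu.*

The ladder is read off from the surplus of the riskiest type, viewed as a function of the price. By Lemma 2 it gives every other type less surplus. Surplus therefore rises faster with risk on average, and (R) converts this steeper profile into higher demand.

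The next lemma bounds the coordination cost and gives a way to check the hypothesis of Theorem 2 without solving (LP).

**Lemma 4.** *Suppose risk is private and $p\in[p^N,p^F]$.*

1. *Let $\hat p$ solve $W_{\bar\theta}(\hat p)=W_{\underline\theta}(p)$. Then*
$$\int_{p^N}^{\max\{\hat p,\,p^N\}}\alpha\,w_{\bar\theta}\,dr\ \le\ C(p)\ \le\ \int_{p^N}^{p}\alpha\,w_{\underline\theta}\,dr .$$
2. *Under (R), some solution of (LP) is bounded above by*
$$\bar a(p)=\max_{r\in[p^N,p]}\left\{\alpha(r)+\frac{RS'(r)}{\kappa(\underline\theta,r)\,w_{\underline\theta}(r)}\right\}.$$

The generosity condition in Theorem 2 therefore holds whenever $a^D$ is nondecreasing and $a^D(\underline\theta)>\bar a(p)$. The following example solves both stages in an economy with adverse selection.

**Example 1.** Let $H_\theta(b)=1-\theta e^{-b}$, $g(v)=v^2$ and $S(r)=r/2$, with $\theta$ uniform on $[\frac12,\frac12+\Delta]$. For all sufficiently small $\Delta>0$,
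$$G^*=\sup_p\,\{\Pi(p)-C(p)\}.$$
The insurer approaches this value by selling the best-case deductibles at a uniform positive discount, next to a ladder that goes unsold. Appendix D verifies these claims.

## 4 Second Stage: Price of Services

In this section risk is known, so Theorem 1 gives $G$ at every price.

**Corollary 1.**

1. *Every maximizer of $G$ is weakly below every maximizer of $\Pi$.*
2. *If $g(H(p^N))<H(p^N)$, then $G^*>0$.*
3. *Let $\ell=\max_{b\le p^F}[H(b)-g(H(b))]/h(b)$. If $\ell\,RS'\le w$ on $[p^N,p^F]$, no menu of deductibles has a positive guarantee.*

Parts 2 and 3 apply together whenever $g$ lies strictly below the identity on $(0,1)$ but close enough to it. Near $p^N$, the gains from insurance are of first order in the price increase. So is the cost of coordinating agents with deductibles. The cost of the ladder is of second order, because $\alpha(p^N)=0$.

Suppose now that $J$ is strictly increasing in $b$. The best-case contract is then the deductible $D(p)$ defined by $1-H(D(p))=S(p)$. Differentiating (3) and subtracting $C'(p)$ gives
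$$G'(p)=\underbrace{(1-\alpha(p))\,w(p)}_{\text{surplus extraction}}-\underbrace{S(p)}_{\text{payouts}}+\underbrace{J(D(p))\,S'(p)}_{\text{equilibrium effect}} . \tag{4}$$
The derivative of $\Pi$ is the same expression with $w(p)$ as its first term. The need for a guarantee thus acts as a tax, at the rate $\alpha(p)$, on the surplus extracted by raising the price. DH's price-taking benchmark $p^U$ is the price at which the last term vanishes.

**Example 2.** Let $H(b)=b$ on $[0,1]$, $g(v)=v^2$ and $S(r)=2r$. Then $p^N=\frac13$, $p^F=\frac12$, $D(p)=1-2p$ and $J(D(p))=1-p-4p^2$. Hence
$$\Pi'(p)=3-4p-9p^2,\qquad G'(p)=\frac1p-5p-6p^2 .$$
Corollary 1(3) applies, since $\ell\,RS'=\frac34\le w$.

| Problem | Optimal price | Profit |
|---|---|---|
| Best case | 0.396 | 0.0214 |
| Guarantee, all contracts | 0.372 | 0.0127 |
| Guarantee, deductibles only | 0.333 | 0 |

The price-taking benchmark is $p^U\approx0.390$. An insurer who can select the equilibrium sets the price above it. An insurer who cannot sets the price below it.

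## 5 Extension: Fixed Reimbursements

The coordination problem arises because a contract with a fixed out-of-pocket price becomes more valuable as the service price rises. Consider instead a *reimbursement contract*, under which the insurer pays $\min\{s,r\}$ toward a unit of the service. At the price $r$ it acts as the deductible $(r-s)^+$.

**Proposition 3.** *Under known or private risk, let $D$ be a deductible schedule at $p$. Some menu of reimbursement contracts has a unique equilibrium, in which the price is $p$ and type $\theta$ obtains the deductible $D(\theta)$ at the standard premium.*

At the target price the two kinds of contract are identical, so a best-case analysis cannot distinguish them. They differ in who would bear a price change that never occurs. In Example 2, this difference is worth about two fifths of the best-case profit.

## 6 Conclusion

An insurer who profits from his price impact must also make sure that the impact occurs. With known risk we computed the cost of doing so for every feasible price. With private risk we bounded this cost under (R), and determined it exactly for ordered and sufficiently generous deductible schedules. In both cases the instrument is a ladder of limited-coverage plans. These plans attract no customers, yet they can decide whether the insurer is able to guarantee any profit.

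## Appendix A: Proofs of Results in Section 3.1

Under private risk we repeatedly use the following envelope property. The function $u(\cdot,r)$ is Lipschitz. At an interior type $\theta$ where it is differentiable, any best option $(x,t)$ makes $V_\cdot(x,r)-t$ tangent to it from below. Hence, for almost every $\theta$ and every best option,
$$\partial_\theta u(\theta,r)=\int_0^r x\,\partial_\theta w_\theta\,db . \tag{5}$$
In particular, in a menu of deductibles no larger than $p$, almost every type has a unique best deductible at the price $p$.

**Proof of Lemma 1.** An assignment is a probability measure $\pi$ on pairs of a type and an option, with marginal $F$. It assigns best options at $r$ exactly when $\int[u(\theta,r)-V_\theta(x,r)+t]\,d\pi=0$.

The underlying space is compact, and $u$, $V$ and $q$ are continuous. Let $Z(r)$ be the set of excess demands $\int q\,d\pi-RS(r)$ generated by such assignments. Then $Z(r)$ is a nonempty compact interval, and $Z$ has a closed graph.

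We have $\min Z(r)>0$ for $r<p^N$ and $\max Z(p^F)\le0$. Let $p$ be the least price with $\min Z(p)\le0$. Taking limits from the left gives $\max Z(p)\ge0$, so $0\in Z(p)$. This proves the first two claims.

For the last claim, raise all premiums by $u(\underline\theta,p)$ and then restore the outside option. Since $u$ is nondecreasing in $\theta$, the same assignment remains an equilibrium at $p$. Profit rises by $u(\underline\theta,p)$ and is at most $\Pi(p)$. ∎

**Proof of Lemma 2.** A change of variables gives
$$V_\theta(x,r)=\int_0^{W_\theta(r)}x\big(W_\theta^{-1}(z)\big)\,dz .$$
The integrand lies in $[0,1]$, is nondecreasing in $z$, and is nonincreasing in $\theta$. As a function of its upper limit, the integral is therefore convex with slopes in $[0,1]$. For a fixed upper limit it is nonincreasing in $\theta$. These properties survive subtracting $t$ and maximizing over the menu. The outside option gives nonnegativity. ∎

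**Proof of Proposition 1.** *Part 1.* By Lemma 2, every type satisfies
$$u(\theta,p^N)\le\psi_{\bar\theta}(W_{\bar\theta}(p^N))\le\psi_{\underline\theta}(W_{\underline\theta}(p))=0 .$$
The outside option is thus best for everyone at $p^N$, and the market clears.

*Part 2.* Standard premiums are nonnegative, because the lowest type has zero surplus at $p$.

At $r>p$, the surplus from every deductible rises by the same positive amount. Almost every type keeps her contract, and total demand is $S(p)<S(r)$.

Now let $r\in[p^N,p)$. A type with $U^0(\theta)>\int_r^pw_\theta$ still obtains positive surplus from her contract. Any option with positive surplus has a deductible below $r$, and such options are ranked as they are at $p$. Almost every such type therefore keeps her contract.

Let $c$ be the largest type with $U^0(c)\le\int_r^pw_c$, so that $U^0(c)\le p-r$. Each type below $c$ demands at least $1-H_\theta(p)$. Total demand is thus at least
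$$S(p)-\int_{\underline\theta}^c\!\int_{D(\theta)}^p h_\theta f\,db\,d\theta\ \ge\ S(p)-\mu U^0(c)\ \ge\ S(p)-\mu(p-r)\ >\ S(r).\qquad∎$$

## Appendix B: Proofs of Results in Section 3.2

**Proof of Theorem 1.** By (3), $\Pi(p)$ is the maximum of $\int_0^pxJh$ over contracts with $q(x,p)=RS(p)$. The maximum exists by Helly's theorem. It is attained in equilibrium by selling a maximizer at the premium $V(x,p)$.

*Upper bound.* Let $p$ be the lowest equilibrium price of a menu. The function $u$ is Lipschitz in $r$. Take $r\in(p^N,p)$ at which it is differentiable, and let $x$ be a best contract at $r$. For $r'>r$,
$$u(r')-u(r)\ge\int_r^{r'}xw\ge x(r)\int_r^{r'}w .$$
By monotonicity of $x$ and Lemma 1, $x(r)m(r)\ge q(x,r)>RS(r)$. Hence
$$u'(r)\ge x(r)w(r)\ge\alpha(r)w(r). \tag{6}$$
Since $u(p^N)\ge0$, we obtain $u(p)\ge C(p)$. Lemma 1 then gives $G(p)\le\Pi(p)-C(p)$.

*Construction.* For $p=p^N$, offer only the outside option. Otherwise, let $x^*$ attain $\Pi(p)$, with $x^*=1$ above $p$. Choose $p^N=r_0<\dots<r_n=p$ so that the exposures $W(r_j)$ are equally spaced, and put $y_j=\alpha(r_j)$. Fix $\varepsilon\in(0,W(p^N))$.

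For $j=1,\dots,n$, offer the quota $y_j$ at the premium
$$t_j=\sum_{i\le j}(y_i-y_{i-1})\,\big(W(r_{i-1})-\varepsilon\big).$$
Plan $0$ is the outside option. Plan $j$ is strictly better than plan $j-1$ whenever $r\ge r_{j-1}$. At the price $p$, the best plan yields
$$u_n=\sum_{j=1}^n y_j\,[W(r_j)-W(r_{j-1})]+\varepsilon\alpha(p).$$
Also offer $x^*$ at the premium $V(x^*,p)-u_n-\varepsilon$.

Let $r\in[r_{j-1},r_j)$. Any quota chosen is at least $y_j>\alpha(r)$, so it induces more than $RS(r)$. By (2), total demand under $x^*$ is at least $S(p)>S(r)$. Every best option therefore creates excess demand, and $r$ is not an equilibrium price.

At $p$, the contract $x^*$ is strictly best. It remains so at higher prices, since $x^*=1$ there. By (2), total demand at any $r\ge p$ equals $S(p)$. The unique equilibrium thus has price $p$, with everyone buying $x^*$.

Profit is $\Pi(p)-u_n-\varepsilon$. Because $\alpha$ is increasing,
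$$u_n+\varepsilon\le C(p)+\frac{W(p)-W(p^N)}{n}+2\varepsilon . \tag{7}$$
Let $n\to\infty$ and $\varepsilon\to0$. ∎

**Proof of Proposition 2.** *Part 1.* At $r\in(p^N,p)$, a best contract induces positive demand. If it is a deductible, then $x(r)=1$. The first inequality in (6) gives $u'\ge w$ almost everywhere on this interval.

*Part 2.* The outside option is never best on $(p^N,p)$. Partition this interval into measurable sets $E_1,\dots,E_n$ such that option $i$ is best on $E_i$. For $r\le r'$ in $E_i$, Lemma 1 gives
$$(1-x_i(r))\,m(r)\le\int_0^{r'}(1-x_i)h<m(r')-RS(r')=S(p^F)-S(r').$$
By (1), it follows that $x_i(r)-\alpha(r)\ge\underline s\,(\sup E_i-r)/m(p)$. Moreover, $\int_{E_i}(\sup E_i-r)\,dr\ge|E_i|^2/2$. Using (6) and the fact that $w$ is decreasing,
$$u(p)-C(p)\ \ge\ \frac{\underline s\,w(p)}{2m(p)}\sum_i|E_i|^2\ \ge\ \frac{\underline s\,w(p)\,(p-p^N)^2}{2n\,m(p)} .$$
The matching order follows from (7) with $\varepsilon$ of order $1/n$.

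*Part 3.* The first two claims of Lemma 1 hold, with the same proof, when groups face different menus. Let $p$ be the lowest equilibrium price, and let group $i$ have mass $\nu_i$, surplus $u_i$ and a best contract $x_i$ at $r$. For almost every $r\in(p^N,p)$,
$$\sum_i\nu_iu_i'(r)\ \ge\ \frac{w(r)}{m(r)}\sum_i\nu_i\,q(x_i,r)\ \ge\ \alpha(r)w(r).$$
Average surplus at $p$ is therefore at least $C(p)$. The average contract clears the market at $p$, so (3) bounds profit by $\Pi(p)-C(p)$. ∎

## Appendix C: Proofs of Results in Section 3.3

Condition (R) implies that, for $0<d<r\le p^F$,
$$f(\theta)\,[m_\theta(r)-m_\theta(d)]=\kappa(\theta,r)I_\theta(r)-\kappa(\theta,d)I_\theta(d)<\kappa(\theta,r)\,[I_\theta(r)-I_\theta(d)] . \tag{8}$$
For $d=0$, the first and last expressions are equal. On $[0,r]$, every contract is almost everywhere a mixture of deductibles and the null contract. Hence
$$f(\theta)\,q_\theta(x,r)\le\kappa(\theta,r)\int_0^rx\,\partial_\theta w_\theta\,db . \tag{9}$$

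**Proof of Lemma 3.** Let $a$ be the right derivative of $\psi_{\bar\theta}$, extended as a constant beyond its domain. By Lemma 2, $a$ is a ladder and $\Psi_a\le\psi_{\bar\theta}$. Fix $r$ and define
$$e(\theta)=u(\theta,r)-\psi_{\bar\theta}(W_\theta(r)).$$
This function is Lipschitz, and $e(\bar\theta)=0$. Lemma 2 gives $e\ge0$, which proves part 1.

By (9) and (5), any assignment of best options induces demand of at most
$$\int\kappa\,\partial_\theta u\,d\theta=\int\kappa\,a(W_\theta(r))\,I_\theta(r)\,d\theta+\int\kappa\,e'\,d\theta .$$
The first term on the right is $X_a(r)$. Integrating the second by parts gives
$$-\kappa(\underline\theta,r)\,e(\underline\theta)-\int e(\theta)\,d_\theta\kappa(\theta,r)\le0,$$
because $e\ge0$ and $\kappa$ is nondecreasing in $\theta$. ∎

**Proof of Lemma 4.** *Part 1.* A ladder with $a(W_{\underline\theta}(r))=\alpha(r)$ on $[p^N,p]$ and $a=0$ below $W_{\underline\theta}(p^N)$ is feasible. This gives the upper bound. Every feasible ladder satisfies $a(W_{\bar\theta}(r))\ge\alpha(r)$ on $[p^N,p]$. Integrating up to $W_{\bar\theta}(\hat p)=W_{\underline\theta}(p)$ gives the lower bound.

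*Part 2.* Let $a$ solve (LP). Exposure has an atomless distribution at each positive price, so we may take $a$ right-continuous. Put $\tilde a=\min\{a,\bar a(p)\}$. This ladder costs no more than $a$, so it suffices to prove that it is feasible.

Suppose it is not. The function $X_{\tilde a}$ is continuous by dominated convergence, and $X_{\tilde a}(p^N)\ge0=RS(p^N)$. There are thus $r_1<r_2$ in $[p^N,p]$ with $X_{\tilde a}(r_1)=RS(r_1)$ and $X_{\tilde a}<RS$ on $(r_1,r_2]$.

Take $r\in(r_1,r_2]$. Since $X_{\tilde a}(r)<X_a(r)$, the truncation binds for a positive mass of types. Since $X_{\tilde a}(r)<RS(r)$, we also have $\tilde a(W_{\underline\theta}(r))<\alpha(r)$. The measure $d\tilde a$ therefore assigns mass at least $\bar a(p)-\alpha(r)$ to the open interval $L(r)=(W_{\underline\theta}(r),W_{\bar\theta}(r))$.

Giving $d\tilde a$ an atom of size $\tilde a(0)$ at zero, write
$$X_{\tilde a}(r)=\int\Gamma(z,r)\,d\tilde a(z),\qquad\Gamma(z,r)=\int\mathbf 1_{[W_\theta(r)\ge z]}\,m_\theta(r)\,dF .$$
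The function $\Gamma$ is nondecreasing in $r$. For $z\in L(r)$, the cutoff type $c$ defined by $W_c(r)=z$ satisfies $\partial_rc=-w_c(r)/I_c(r)$. Consequently,
$$\partial_r\Gamma(z,r)\ \ge\ \kappa(c,r)\,w_c(r)\ \ge\ \kappa(\underline\theta,r)\,w_{\underline\theta}(r).$$
By Fubini's theorem and the definition of $\bar a(p)$,
$$X_{\tilde a}(r_2)-X_{\tilde a}(r_1)\ \ge\int_{r_1}^{r_2}\kappa(\underline\theta,r)\,w_{\underline\theta}(r)\,[\bar a(p)-\alpha(r)]\,dr\ \ge\ RS(r_2)-RS(r_1).$$
This contradicts $X_{\tilde a}(r_2)<RS(r_2)$. ∎

**Proof of Theorem 2.** *Part 1.* Let $p$ be the lowest equilibrium price of a menu, and let $a$ be the ladder from Lemma 3. By Lemma 1, $X_a\ge RS$ on $[p^N,p]$. Hence $u(\underline\theta,p)\ge\Psi_a(W_{\underline\theta}(p))\ge C(p)$. The last claim of Lemma 1 completes the proof.

*Part 2.* Put $z_0=W_{\underline\theta}(p)$, and take $0<\varepsilon<a^D(\underline\theta)-a(z_0)$. Define $\hat a$ by
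$$\hat a(z)=a(z)+\varepsilon\ \text{ for }z<z_0,\qquad\hat a(W_\theta(p))=a^D(\theta)\ \text{ for }\theta\in\Theta,$$
and let it be constant above $W_{\bar\theta}(p)$. This function is nondecreasing, and it is bounded by $a^D(\bar\theta)<1$ because $D>0$. It strictly exceeds $a$ on $[0,W_{\bar\theta}(p)]$. Therefore
$$X_{\hat a}(r)>RS(r)\quad\text{for all } r\in[p^N,p]. \tag{10}$$
Write $\Psi=\Psi_{\hat a}$ and $\delta=\Psi(z_0)=C(p)+\varepsilon z_0$.

The menu contains the quota plans of $\hat a$, together with each deductible $D(\theta)$ at the premium $t(\theta)=t^0(\theta)-\delta$. These premiums are positive for small $\varepsilon$. Indeed, incentive compatibility for the lowest type, the bound $D\le p^N$, and Lemma 4(1) give
$$t^0(\theta)\ge\int_{p^N}^pw_{\underline\theta}>C(p).$$

The definition of $a^D$ gives $\frac{d}{d\theta}\Psi(W_\theta(p))=I_\theta(p)-I_\theta(D(\theta))=\frac{d}{d\theta}U^0(\theta)$. Thus
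$$U^0(\theta)+\delta=\Psi(W_\theta(p)). \tag{11}$$
At the price $p$, each type is therefore indifferent between her deductible and her best quota plan.

*Prices below $p$.* Let $r\in[p^N,p)$ and $z=W_\theta(r)$. Consider a deductible option $(d,t)$ from the menu. Since $d\le p^N\le r$, it gives type $\theta$ the surplus $z-W_\theta(d)-t$.

If $z\ge z_0$, then $z=W_{\theta'}(p)$ for some $\theta'<\theta$. Using $d>0$, incentive compatibility at $p$, and (11),
$$z-W_\theta(d)-t<z-W_{\theta'}(d)-t\le\Psi(z).$$
If $z<z_0$, incentive compatibility for the lowest type and $\hat a<1$ give
$$z-W_\theta(d)-t\le z-z_0+\Psi(z_0)<\Psi(z).$$
Every type thus strictly prefers a quota plan. The best quota is unique for almost every type, so induced demand is $X_{\hat a}(r)$. By (10), the market does not clear.

*Prices above $p$.* The surplus from each deductible rises by $W_\theta(r)-W_\theta(p)$. The surplus from each quota plan rises by strictly less. Almost every type chooses $D(\theta)$, and total demand is $S(p)<S(r)$.

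*The price $p$.* Almost every type has exactly two best options, the deductible $D(\theta)$ and the quota $a^D(\theta)$. The quota induces strictly more demand, because (8) gives
$$f(\theta)\,a^D(\theta)\,m_\theta(p)=\kappa(\theta,p)\,[I_\theta(p)-I_\theta(D(\theta))]>f(\theta)\,[m_\theta(p)-m_\theta(D(\theta))].$$
The deductibles clear the market exactly. In the only equilibrium, almost every agent therefore buys her deductible.

If $D$ attains $\Pi(p)$, this menu guarantees $\Pi(p)-\delta$. Let $\varepsilon\to0$ and apply part 1. ∎

## Appendix D: Proofs of Remaining Results

**Verification of Example 1.** Let $\Delta<1/6$. Direct calculation gives
$$I_\theta(r)=(1-e^{-r})(2-\theta-\theta e^{-r}),\qquad\kappa(\theta,r)=\frac{\theta}{\Delta\,(2-\theta-\theta e^{-r})},$$
$$J(\theta,b)=b-p+3-\frac{2\bar\theta}{\theta}-(3\theta-2\bar\theta)\,e^{-b}.$$
Thus (R) holds, $\partial_bJ\ge1$, and $0<\partial_\theta J<6$.

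Choose $\lambda$ so that the allocation $\mathbf 1_{[J+\lambda>0]}$ on $[0,p]$ clears the market. This allocation is a deductible schedule $D$ with Lipschitz constant at most $6$. It maximizes the integral in (3) subject to market clearing, so it attains $\Pi(p)$.

Let the subscript $0$ refer to the known-risk economy with $\theta=\frac12$. There $p_0^F=1$, the price $p_0^N$ solves $p=e^{-p}$, and the market-clearing deductible is $-\ln p$. Suppose $\Delta\to0$ and that feasible prices $p_\Delta$ converge to $p$. Market clearing forces $D\to-\ln p$ uniformly, so $\Pi(p_\Delta)\to\Pi_0(p)$. Lemma 4(1) gives $C(p_\Delta)\to C_0(p)$.

By (4), the derivative of $\Pi_0-C_0$ is positive at $p_0^N$ and equals $-\frac34$ at $1$. Hence there is a compact interval $K\subset(p_0^N,1)$ such that, for small $\Delta$, the supremum of $\Pi-C$ equals its supremum over $K$.

For small $\Delta$ and all $p\in K$, we have $0<D\le p^N$ and $C(p)>0$. For $d<p$, the ratio $I_\theta(d)/I_\theta(p)$ increases in $d$ and decreases in $\theta$, so $a^D$ is nondecreasing. Uniformly on $K$,
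$$a^D(\underline\theta)\to1-\frac{1-p}{1-e^{-p}}\cdot\frac{3-p}{3-e^{-p}},\qquad\bar a(p)\to1-\frac{1-p}{1-e^{-p}} .$$
The second limit uses the fact that $\kappa$ is of order $1/\Delta$. The first limit is strictly larger, because $e^{-p}<p<1$ on $K$. By Lemma 4(2), Theorem 2(2) applies throughout $K$ for small $\Delta$. Theorem 2(1) covers the remaining prices. ∎

**Proof of Corollary 1.** *Part 1.* Let $p$ maximize $G$ and $p'$ maximize $\Pi$. Adding the two optimality inequalities gives $C(p)\le C(p')$. Since $C$ is strictly increasing, $p\le p'$.

*Part 2.* The market-clearing deductible satisfies $D(p)\le p^N$ and tends to $p^N$ as $p\downarrow p^N$. For $p$ near $p^N$, the integrand $Jh=(b-p)h+H-g(H)$ exceeds a fixed positive constant on $[D(p),p]$. Hence $\Pi(p)$ is at least a positive multiple of $p-p^N$. On the other hand, $C(p)\le\alpha(p)(p-p^N)=o(p-p^N)$.

*Part 3.* Since $J\le\ell$ on $[0,p]$, we have $\Pi(p)\le\ell\,RS(p)\le\int_{p^N}^pw$. By Lemma 1 and Proposition 2(1), profit in a lowest-price equilibrium of a deductible menu is at most zero. ∎

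**Proof of Proposition 3.** Put $s(\theta)=p-D(\theta)$. For $\sigma\in[0,s(\bar\theta)]$, let $\tau(\sigma)=\min\{\theta:s(\theta)\ge\sigma\}$. Offer every reimbursement $s\in[0,s(\bar\theta)]$ at the premium
$$T(s)=\int_0^sw_{\tau(\sigma)}(p-\sigma)\,d\sigma .$$
At the price $r$, type $\theta$ obtains the surplus
$$\int_0^s\Big[\mathbf 1_{[\sigma<r]}\,w_\theta(r-\sigma)-w_{\tau(\sigma)}(p-\sigma)\Big]\,d\sigma .$$

If $r<p$, the integrand is positive for $\sigma<\min\{s(\theta),r\}$, because $\tau(\sigma)\le\theta$ and $w_\theta$ is strictly decreasing. Her effective deductible is then at most $D(\theta)$. Total demand is at least $S(p)>S(r)$.

If $r\ge p$, the integrand is negative for almost every $\sigma>s(\theta)$, because $\tau(\sigma)>\theta$ there. Her effective deductible is then at least $D(\theta)$, and total demand is at most $S(p)$. This excludes every $r>p$.

At $r=p$, the integrand is nonnegative for $\sigma<s(\theta)$, so $s(\theta)$ is a best choice. Since nobody chooses more, the market clears exactly when almost every type chooses $s(\theta)$. By Fubini's theorem,
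$$\int_0^{s(\theta)}\big[w_\theta(p-\sigma)-w_{\tau(\sigma)}(p-\sigma)\big]\,d\sigma=U^0(\theta).$$
Hence $T(s(\theta))=t^0(\theta)$. ∎
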